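# MIRROR DESCENT AS GRADIENT DESCENT: EXACT GLOBAL EQUIVALENCE AT FINITE STEP SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Every mirror flow is the Euclidean gradient flow of a model with additional parameters. We ask whether the same holds for the discrete algorithms, and show that it does. Let $R$ be a smooth mirror regularizer in dimension $d$, and let $f$ be any smooth objective that is $L$-smooth relative to $R$. For every step size $\eta<1/L$ we construct a smooth reparameterization $q$, with $O(d^2)$ parameters, such that plain gradient descent on $f\circ q$ with the same step size reproduces mirror descent exactly, from every starting point and for all time. The objective need not be convex or analytic, and its critical set is arbitrary. The threshold $1/L$ is sharp. For every larger step size there is a strongly convex problem on which mirror descent converges linearly but no such reparameterization exists, even locally and with any number of parameters. We also show that dependence on the objective, additional parameters, and matched initialization are each unavoidable in general.

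## 1 INTRODUCTION

Mirror descent (Nemirovsky & Yudin, 1983; Beck & Teboulle, 2003) obtains its geometry from a regularizer $R$. Gradient descent can also acquire a geometry, by running on a reparameterized objective $f\circ q$. Can a reparameterization always do exactly what a regularizer does?

For flows, it can. Amid & Warmuth (2020) gave a condition under which a reparameterization turns mirror flow into gradient flow. Li et al. (2022) used Nash's embedding theorem to show that such a reparameterization always exists if it may have more parameters than the original problem. This correspondence underlies many analyses of implicit bias.

Much less is known for finite steps. Ghai et al. (2022) and Barakat et al. (2026) show that the two updates are close under a compatibility condition, and deduce regret bounds. Wang & Garg (2026) observe that mirror descent on a positive-definite quadratic is, in rescaled dual coordinates, gradient descent on a different objective.

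The closest work, and our starting point, is Anonymous (2026). That paper formulates exact equivalence with the same objective and step size. It shows that a nonlinear coordinate map must then depend on the objective. It constructs such a map near a minimizer at which $\nabla^2f$ is a multiple of $\nabla^2R$, for analytic $R$ and $f$, and leaves general coupled problems in higher dimensions open.

We prove that, with additional parameters, exact equivalence always holds in the standard step-size range

$$0<\eta<1/L .$$

The result is global and covers every smooth objective that is $L$-smooth relative to $R$. This includes objectives with saddle points, manifolds of minimizers, degenerate critical points, or no minimizer. It is an exact finite-step counterpart of the theorem of Li et al. (2022). We also prove that the statement is false for every $\eta>1/L$.

Section 2 defines the equivalence. Section 3 explains why the definition cannot be made stricter and presents the existence theorem. Section 4 treats larger steps, and Section 5 concludes. Appendix A contains the formal statements and proofs.

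## 2 EQUIVALENCE WITH ADDITIONAL PARAMETERS

Let $X\subset\mathbb R^d$ be open and convex. Smooth means $C^\infty$. The regularizer $R$ is smooth on $X$ and satisfies

$$M=\nabla^2R\succ0,\qquad \nabla R(X)=\mathbb R^d. \tag{1}$$

Examples include the entropy on the orthant or the simplex, and the von Neumann entropy. The objective $f$ is smooth on $X$ and $L$-smooth relative to $R$ (Bauschke et al., 2017; Lu et al., 2018). This means that $L>0$ and

$$\nabla^2f\preceq L\,M. \tag{2}$$

No lower bound on $\nabla^2f$ is assumed. The mirror step is

$$m(x)=(\nabla R)^{-1}\big(\nabla R(x)-\eta\nabla f(x)\big).$$

An *exact finite-step equivalence with $n$ parameters* consists of an open set $U\subset\mathbb R^n$ and smooth maps $p:X\to U$ and $q:U\to X$ such that, for all $x\in X$,

$$q(p(x))=x,\qquad p(x)-\eta\,\nabla(f\circ q)(p(x))=p(m(x)). \tag{3}$$

The map $q$ is the reparameterization and $p$ supplies the initialization. If $u_0=p(x_0)$ and

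$$u_{k+1}=u_k-\eta\nabla(f\circ q)(u_k),$$

then $q(u_k)$ is the $k$th mirror-descent iterate from $x_0$, for every $k$. The gradient is the ordinary gradient in $\mathbb R^n$, and there is no projection.

For $n=d$, this is the notion of Anonymous (2026). For $n>d$, gradient descent starts on the submanifold $p(X)$, as it does in Li et al. (2022).

## 3 GLOBAL FINITE-STEP EQUIVALENCE

### 3.1 Why the definition cannot be made stricter

One might hope that additional parameters remove the dependence on the objective. They do not. If a single pair $(p,q)$ works for all linear objectives, then $R$ is quadratic (Proposition 2).

One might instead hope that dependence on the objective removes the need for additional parameters. This also fails. At any point where the metric $M$ has nonzero curvature, some objective rules out $n=d$ at every step size. If $M$ has a negative sectional curvature there, then no number of parameters gives equivalence for all nearby initializations (Proposition 3).

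### 3.2 Existence for every step size below $1/L$

Our main result is Theorem 4:

> Under (1) and (2), for every $0<\eta<1/L$, there is an exact finite-step equivalence on all of $X$ with at most $23(d+1)^2$ parameters.

The number of parameters does not depend on $R$, $f$, $\eta$, or the number of iterations.

### 3.3 Constructing the equivalence

The problem reduces to an equation for $p$ alone:

$$\omega(p):=Dp^T\,(p-p\circ m)=\eta\nabla f. \tag{4}$$

For $n=d$, this form appears in Anonymous (2026, Appendix A.2.2). As in Nash's work on isometric embeddings, the left side adds over blocks of coordinates:

$$\omega\big((p_1,p_2)\big)=\omega(p_1)+\omega(p_2). \tag{5}$$

Unlike the isometric equation, (4) couples two different points, and it degenerates on the critical set of $f$, where those points merge. We solve it in three stages.

First, we solve (4) to all orders in the displacement $x-m(x)$. Expanding in the displacement avoids any assumption on the critical set. An isometric embedding handles orders one and two, a convexity argument handles order three, and the higher orders are linear. Solvability rests on the positivity of the eigenvalues of $Dm$, which follows from $\eta L<1$.

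Second, we remove the remaining error near the critical set. For a correction supported on a set disjoint from its image under $m$, equation (4) can be solved exactly by pointwise algebra. Locally, finitely many such sets suffice.

Third, we remove the error away from the critical set, where it need not be small. We use pairs of spirals placed at $x$ and $m(x)$, adapted from the spirals of Nash (1954). A coloring argument keeps the number of coordinates bounded.

## 4 LARGER STEP SIZES

Gradient descent on an $L$-smooth strongly convex function converges for $\eta<2/L$, so one might expect equivalence to persist beyond $1/L$. It does not. For every $\eta>1/L$, Theorem 11 gives a two-dimensional problem satisfying (1) and (2) in which $f$ is strongly convex and $m$ is a global contraction, but (4) has no smooth solution near the minimizer for any $n$.

In the example, $Dm$ has eigenvalues $\lambda_1<0<\lambda_2$ at the minimizer, with

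$$1+\frac2{\lambda_1}+\frac1{\lambda_2}=0 .$$

This relation can hold with arbitrarily small eigenvalues. When it holds, equivalence forces a third derivative of $R$ to vanish.

## 5 DISCUSSION AND CONCLUSION

Below the step size $1/L$, mirror descent is gradient descent restricted to an invariant submanifold, exactly and globally. Above $1/L$, there are convergent instances of mirror descent that no reparameterized gradient descent reproduces in this sense.

The theorem is an existence result. The construction uses all of $f$. It gives no quantitative bound on the derivatives of $q$, and no stability guarantee for initializations off $p(X)$. We have not settled the endpoint $\eta=1/L$ or the smallest possible number of parameters. It also remains open which individual problems admit a global equivalence with $n=d$.

## A MATHEMATICAL FOUNDATIONS

We first reduce equivalence to equation (4). We then prove the two obstructions, the existence theorem, and its sharpness. Throughout, $X$ and $R$ satisfy (1). We use four classical results.

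- **Isometric immersion** (Nash, 1956; dimension bound from Gromov, 1986, §3.1.7). Every smooth Riemannian $d$-manifold, compact or not, has a smooth isometric immersion into $\mathbb R^N$, where $N=(d+2)(d+3)/2$.
- **Borel's lemma.** If $H_j(x;w)$, $j\ge0$, are homogeneous polynomials of degree $j$ in $w$ with coefficients smooth on $X$, then some smooth function on $X\times\mathbb R^d$ has Taylor series $\sum_jH_j$ at $w=0$.
- **Dimension theory** (Hurewicz & Wallman, 1941). A separable metric space of dimension at most $k\ge0$ has a countable base whose boundaries have dimension at most $k-1$. A countable union of closed subsets of dimension at most $k$ has dimension at most $k$. Only the empty set has dimension $-1$, and subsets of $\mathbb R^d$ have dimension at most $d$.
- **O'Neill's inequality** (O'Neill, 1966). For a Riemannian submersion, each sectional curvature of the base is at least that of the corresponding horizontal plane.

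### A.1 THE EQUATION FOR THE EMBEDDING

Write $s(x)=x-m(x)$ for the displacement. By the definition of $m$,

$$\eta\nabla f(x)=\nabla R(x)-\nabla R(x-s)=\overline M s,\qquad \overline M=\int_0^1M(x-ts)\,dt\succ0. \tag{6}$$

**Lemma 1** (Recovering the reparameterization)**.** *Equation (3) implies (4), on any open set where it holds. Conversely, suppose $p:X\to\mathbb R^n$ is a smooth solution of (4) whose first $d+1$ components are $(\kappa(x),\kappa(x)x)$, with $\kappa>0$. Then (3) holds for a smooth $q$ defined on an open convex set $U$.*

*Proof.* For the first claim, multiply the second identity in (3) by $Dp^T$ and use $f\circ q\circ p=f$.

For the converse, let

$$U=\{(t,y,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^{n-d-1}:t>0,\ y/t\in X\},\qquad \xi(t,y,z)=y/t .$$

Then $\xi\circ p=\mathrm{id}$, so $B=Dp$ has rank $d$. Let $\Pi=B(B^TB)^{-1}B^T$. By (6),

$$v:=p-p\circ m=\eta\,C\,\nabla f,\qquad C=\Big(\int_0^1Dp(x-ts)\,dt\Big)\overline M^{-1}.$$

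Set $J=(B^TB)^{-1}B^T+C^T(I-\Pi)$. Then $JB=I$. Since $B^Tv=\eta\nabla f$,

$$\eta J^T\nabla f=\Pi v+(I-\Pi)v=v .$$

With $\xi=\xi(u)$, define

$$q(u)=(\nabla R)^{-1}\Big(\nabla R(\xi)+M(\xi)J(\xi)\big(u-p(\xi)\big)\Big).$$

Then $q(p(x))=x$ and $Dq(p(x))=D\xi+J(I-B\,D\xi)=J$. Hence $\eta\nabla(f\circ q)(p(x))=v(x)$, which is (3). □

### A.2 OBSTRUCTIONS TO STRICTER FORMS OF EQUIVALENCE

The first obstruction is the analogue, for any number of parameters, of Proposition 1 in Anonymous (2026).

**Proposition 2** (Dependence on the objective is necessary)**.** *Fix $\eta>0$. If one pair $(p,q)$ satisfies (3) for every linear objective, then $M$ is constant.*

*Proof.* For any $x,y\in X$, some linear objective has $m(x)=y$. Thus (4) and (6) give

$$Dp(x)^T\big(p(x)-p(y)\big)=\nabla R(x)-\nabla R(y).$$

Differentiating in $y$ gives $Dp(x)^TDp(y)=M(y)$. Exchanging $x$ and $y$ and transposing shows that the same matrix equals $M(x)$. □

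**Proposition 3** (Additional parameters and matched initialization are necessary)**.** *For every $z\in X$ there is a smooth $f$ with $\nabla^2f\preceq M$ and the following property. Let $\eta>0$, and let $q$ be a smooth submersion near $u_0\in\mathbb R^n$ with $q(u_0)=z$. Suppose*

$$q\big(u-\eta\nabla(f\circ q)(u)\big)=m(q(u))$$

*for all $u$ near $u_0$. Then every sectional curvature of $M$ at $z$ is nonnegative. If $n=d$, they all vanish.*

*Proof.* Choose distinct points $z_k\to z$ whose directions from $z$ accumulate at every unit vector. A smooth function vanishing at all but finitely many $z_k$ has zero Taylor series at $z$, since its lowest-degree term would vanish on the unit sphere. Let $f$ be a sum of sufficiently small bumps with disjoint supports, having a nondegenerate critical point at each $z_k$.

Differentiate the assumed identity at a point $u$ with $q(u)=z_k$. This gives

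$$(Dq\,Dq^T-M^{-1})\,\nabla^2f\,Dq=0,$$

so $Dq\,Dq^T=M^{-1}$ there. In coordinates in which $q$ is a projection, it follows that $Dq\,Dq^T-M^{-1}\circ q$ vanishes to infinite order at $u_0$. The metric

$$I+Dq^T\big(M\circ q-(Dq\,Dq^T)^{-1}\big)Dq$$

therefore has zero curvature at $u_0$. It also makes $q$ a Riemannian submersion to $(X,M)$, so O'Neill's inequality applies. If $n=d$, this submersion is a local isometry. □

These propositions concern statements made for all objectives. Particular objectives may admit stricter equivalences.

### A.3 GLOBAL EXISTENCE

**Theorem 4** (Exact global equivalence)**.** *Let $R$ and $f$ be smooth and satisfy (1) and (2), and let $0<\eta<1/L$. There are $n\le23(d+1)^2$, an open convex set $U\subset\mathbb R^n$, and smooth maps $p:X\to U$ and $q:U\to X$ satisfying (3) for every $x\in X$.*

We keep these assumptions until the end of Appendix A.3 and write

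$$Z=\{\nabla f=0\}=\{s=0\},\qquad X^\circ=X\setminus Z,$$

$$\Lambda=Dm,\qquad A=Ds=I-\Lambda,\qquad \Delta=f-f\circ m .$$

#### A.3.1 The mirror step

**Lemma 5** (Properties of the mirror step)**.** *The map $m$ is a diffeomorphism of $X$, and $\Lambda$ is everywhere diagonalizable with positive eigenvalues. There are no periodic points in $X^\circ$. On each compact subset of $X$, $\Delta$ is comparable to $|s|^2$, and the pairwise distances between $m^{-1}(x)$, $x$, and $m(x)$ are comparable to $|s(x)|$.*

*Proof.* Put $H=R-\eta f$. Then $\nabla^2H\succeq(1-\eta L)M$ and $m=(\nabla R)^{-1}\circ\nabla H$. The map $\nabla H$ is an injective local diffeomorphism. To show that it is onto $\mathbb R^d$, it suffices to show that it is proper.

Let $\mathcal B_R(x,y)=R(x)-R(y)-\nabla R(y)\cdot(x-y)$, and fix $x_0$. On a set where $\nabla H$ is bounded, the Hessian inequality gives

$$\mathcal B_R(x,x_0)+\mathcal B_R(x_0,x)=\big(\nabla R(x)-\nabla R(x_0)\big)\cdot(x-x_0)\le C|x-x_0| .$$

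The conjugate $R^*$ is finite everywhere, so $R$ grows superlinearly. Hence $x$ is bounded on this set, and so is $\mathcal B_R(x_0,x)=\mathcal B_{R^*}(\nabla R(x),\nabla R(x_0))$. The latter is a convex function of $\nabla R(x)\in\mathbb R^d$ with a unique minimizer, so its sublevel sets are bounded. Thus $\nabla R(x)$ is bounded and $x$ stays in a compact subset of $X$.

The matrix $\Lambda=M(m(x))^{-1}\nabla^2H(x)$ is a product of two positive-definite matrices, which gives the claim about its spectrum. Since $\nabla R(m(x))=\nabla H(x)$,

$$\eta\Delta(x)=\mathcal B_R(x,m(x))+\mathcal B_H(m(x),x).$$

This proves the claim about $\Delta$ and excludes periodic points in $X^\circ$.

Finally, $m^{-1}(x)-x=Ks$ and $m^{-1}(x)-m(x)=(I+K)s$, where $K=\int_0^1D(m^{-1})(x-ts)\,dt$. On $Z$ we have $K=\Lambda^{-1}$, so $K$ and $I+K$ are invertible near $Z$. Away from $Z$ the three points are distinct, and compactness gives the comparison. □

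#### A.3.2 Initial blocks and the linearized equation

Write $G(p)=Dp^TDp$. Let $V:X\to\mathbb R^N$ list all products of two, possibly equal, functions among

$$1,\ x_1,\ \dots,\ x_d,\ |x|^2 .$$

Choose a smooth $\kappa>0$ such that $W=\kappa V$ satisfies $4G(W)\prec M$. For example, take a locally finite partition of unity $(\chi_i)_{i\ge1}$ with compact supports, and set $\kappa=\sum_i\epsilon_i\chi_i$, with $\epsilon_i>0$ so small that $\|D(\epsilon_i\chi_iV)M^{-1/2}\|\le2^{-i-2}$. The block $p_0=(\kappa,\kappa x)$ consists of components of $W$, so

$$G(p_0)+3G(W)\prec M. \tag{7}$$

The final map will contain $p_0$ and three corrected copies of $W$.

For a smooth $F:X\to\mathbb R^N$, define a linear map $\mathcal J_F(x):\mathbb R^N\to\mathbb R\times\mathbb R^d\times\mathbb R^d$ by

$$\mathcal J_F(x)h=\Big(h\cdot\big(F(x)-F(m(x))\big),\ \ D(F\circ m)(x)^Th,\ \ DF(m^{-1}(x))^Th\Big).$$

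Let $h:X\to\mathbb R^N$ be smooth and write $\mathcal J_Fh=(\phi,a_+,a_-)$. The product rule gives

$$\omega'(F;h):=\omega(F+h)-\omega(F)-\omega(h)=\nabla\phi+a_+-a_-\circ m. \tag{8}$$

The linearized equation can therefore be solved by imposing pointwise linear conditions on $h$. This is the device of Nash (1956), applied here at three points of an orbit.

#### A.3.3 Corrections to arbitrary order on the critical set

We solve (4) one degree at a time. Brooks & Maas (2022) use a related hierarchy to construct metrics for gradient flows at nondegenerate critical points.

Let $\mathcal I\subset C^\infty(X)$ be the ideal generated by the components of $s$, and let $\mathcal I^\infty=\bigcap_j\mathcal I^j$. Membership of vectors and matrices is entrywise. A function vanishing near $Z$ is divisible by every power of $|s|^2$, so it lies in $\mathcal I^\infty$.

A *form field of degree $j$* is a homogeneous polynomial $T(x;w)$ of degree $j$ in $w\in\mathbb R^d$, with coefficients smooth in $x$. It may be scalar, vector, or matrix valued. We write $T[s](x)=T(x;s(x))$. The elements of $\mathcal I^j$ are exactly the functions $T[s]$.

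Taylor's formula gives $g\circ m-g\in\mathcal I$ for every smooth $g$, and $s\circ m-\Lambda s\in\mathcal I^2$. Hence, for scalar $T$ of degree $j\ge1$,

$$T[s]\circ m\equiv T[\Lambda s]\pmod{\mathcal I^{j+1}},\qquad \nabla(T[s])\equiv A^T(\nabla_wT)[s]\pmod{\mathcal I^{j}}. \tag{9}$$

In particular, if $g\in\mathcal I^i$ and $h\in\mathcal I^j$ with $i,j\ge1$, then

$$\omega(h)\in\mathcal I^{2j-1},\qquad\omega'(g;h)\in\mathcal I^{i+j-1}. \tag{10}$$

The components of $W$ span $\kappa$ times every quadratic polynomial. The map sending a constant vector $h$ to the gradient and Hessian of $h\cdot W$ at $x$ is therefore onto. Let $(\ell,\Sigma)\mapsto E_1(x)\ell+E_2(x)\Sigma$ be a smooth right inverse.

Let $j\ge2$. Given a vector form field $\ell$ of degree $j$ and a symmetric matrix form field $\Sigma$ of degree $j-1$, put

$$h_{\ell,\Sigma}=E_1\ell[s]+E_2\Sigma[s]\in\mathcal I^{j-1}.$$

We evaluate (8) for $F=W$ and this $h$. Expanding $W$ about $x$ for $\phi$ and $a_+$, and about $m(x)$ for $a_-\circ m$, gives

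$$\phi\equiv\ell[s]\cdot s-\tfrac12s^T\Sigma[s]s\pmod{\mathcal I^{j+2}},$$

$$a_+\equiv\Lambda^T(\ell[s]-\Sigma[s]s),\qquad a_-\circ m\equiv\ell[\Lambda s]+\Sigma[\Lambda s]s\pmod{\mathcal I^{j+1}}.$$

Therefore

$$\omega'(W;h_{\ell,\Sigma})\equiv\mathcal T(\ell,\Sigma)[s]\pmod{\mathcal I^{j+1}}, \tag{11}$$

where, at each fixed $x$,

$$\mathcal T(\ell,\Sigma)(w)=A^T\nabla_w\Big(\ell(w)\cdot w-\tfrac12w^T\Sigma(w)w\Big)+\Lambda^T\big(\ell(w)-\Sigma(w)w\big)-\ell(\Lambda w)-\Sigma(\Lambda w)w .$$

**Lemma 6** (The leading-order operator is onto)**.** *For $j\ge2$ and every $x$, $\mathcal T$ maps onto the vector forms of degree $j$. It consequently has a right inverse that is smooth in $x$.*

*Proof.* Fix $x$. Substitute $w=Pw'$, and replace $\ell$, $\Sigma$, and the value of $\mathcal T$ by $P^T\ell$, $P^T\Sigma P$, and $P^T\mathcal T$. This replaces $\Lambda$ by $P^{-1}\Lambda P$. We may thus assume $\Lambda=\operatorname{diag}(\lambda_i)$ with all $\lambda_i>0$.

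Let $\theta$ be a linear functional on vector forms of degree $j$, and let $\mathbf e_i$ denote the coordinate vectors. For a multi-index $\alpha$ with $|\alpha|=j+1$, and for $i$ with $\alpha_i\ge1$, set

$$\theta_i^\alpha=\theta(w^{\alpha-\mathbf e_i}\mathbf e_i),\qquad \tau^\alpha=\theta(A^T\nabla w^\alpha)=\sum_i(1-\lambda_i)\alpha_i\theta_i^\alpha .$$

If $\theta$ vanishes on $\mathcal T(w^{\alpha-\mathbf e_i}\mathbf e_i,0)$, then

$$\tau^\alpha+\lambda_i\theta_i^\alpha=\lambda^{\alpha-\mathbf e_i}\theta_i^\alpha. \tag{12}$$

Now let $\gamma=\alpha-\mathbf e_i-\mathbf e_k\ge0$, where $i=k$ is allowed. If $\theta$ also vanishes on $\mathcal T\big(0,w^\gamma(\mathbf e_i\mathbf e_k^T+\mathbf e_k\mathbf e_i^T)\big)$, then

$$\tau^\alpha+\lambda_i\theta_i^\alpha+\lambda_k\theta_k^\alpha+\lambda^\gamma(\theta_i^\alpha+\theta_k^\alpha)=0 .$$

Substituting (12) yields

$$(\lambda^{\alpha-\mathbf e_i}+\lambda^\gamma)\,\theta_i^\alpha+(\lambda_k+\lambda^\gamma)\,\theta_k^\alpha=0. \tag{13}$$

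Both coefficients are positive, so $\operatorname{sign}\theta_i^\alpha=-\operatorname{sign}\theta_k^\alpha$.

Suppose $\theta$ annihilates the range of $\mathcal T$. Since $|\alpha|\ge3$, each $i$ with $\alpha_i\ge1$ belongs to a triple with $\mathbf e_i+\mathbf e_k+\mathbf e_l\le\alpha$. Three numbers with pairwise opposite signs are all zero. Hence $\theta=0$. □

At order three, the term $\omega(h)$ has the same order as the linear term and cannot be neglected. Identify scalar quadratic forms $b(w)$ with vectors in $\mathbb R^{d'}$, where $d'=d(d+1)/2$. Let $\mathcal Q$ be the linear map on symmetric $d'\times d'$ matrices determined by

$$\mathcal Q(bb^T)(w)=\big(b(w)-b(\Lambda w)\big)A^T\nabla b(w).$$

By (9), $\omega(b[s])\equiv\mathcal Q(bb^T)[s]$ modulo $\mathcal I^4$. For $\Sigma$ of degree two, let $b_1,\dots,b_N$ be the components of $E_2\Sigma(w)$, and put $Y_\Sigma=\sum_\nu b_\nu b_\nu^T$. For $j=3$, equations (10) and (11) give

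$$\omega(W+h_{\ell,\Sigma})-\omega(W)\equiv\big(\mathcal T(\ell,\Sigma)+\mathcal Q(Y_\Sigma)\big)[s]\pmod{\mathcal I^4}. \tag{14}$$

**Lemma 7** (The equation at order three)**.** *For every cubic vector form field $T$, there are form fields $\ell,\Sigma$ and a smooth symmetric matrix field $Y$ such that*

$$\mathcal T(\ell,\Sigma)+\mathcal Q(Y)=T,\qquad Y\succ Y_\Sigma .$$

*Proof.* We first solve the problem at one point and then patch the solutions together.

**Pointwise solvability.** Fix $x$. Each $b_\nu$ is linear in $\Sigma$, so the constraint $Y\succ Y_\Sigma$ is convex. The attainable values of $T$ therefore form a convex set. If this set is not the whole space, some nonzero linear functional $\theta$ is bounded below on it. By continuity, the bound also holds when $Y=Y_\Sigma$.

The substitution in Lemma 6 transforms $\mathcal Q$ in the same way as $\mathcal T$, so we again take $\Lambda$ diagonal. Since $\ell$ is unconstrained, (12) holds for all $\alpha$ and $i$.

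Call a quadratic monomial $b=w^\gamma$ *null* if

$$\theta\big(\mathcal Q(bb^T)\big)=\tfrac12(1-\lambda^\gamma)\,\tau^{2\gamma}$$

vanishes. Let $b$ be null, let $\sigma$ be a constant symmetric matrix, and take $\Sigma=t\,b\,\sigma$ with $t\in\mathbb R$. Then $Y_\Sigma$ is a multiple of $bb^T$, so $t\,\theta(\mathcal T(0,b\sigma))$ is bounded below in $t$ and must vanish. Thus (13) holds whenever $w^\gamma$ is null.

For $\alpha=4\mathbf e_i$, equation (12) reads

$$(1-\lambda_i)(4+\lambda_i+\lambda_i^2)\,\theta_i^\alpha=0 .$$

Hence $\tau^{4\mathbf e_i}=0$, and every $w_i^2$ is null.

Next let $\alpha=2\mathbf e_i+2\mathbf e_k$ with $i\ne k$. Equation (13) for the pair $(i,i)$ uses the null monomial $w_k^2$ and gives $\theta_i^\alpha=0$. Similarly $\theta_k^\alpha=0$. Hence $\tau^\alpha=0$, and $w_iw_k$ is null.

All instances of (13) now hold. As in Lemma 6, this forces $\theta=0$, a contradiction.

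**Smooth solutions.** Take a solution at $x_0$ and extend it constantly in $x$. Correct $(\ell,\Sigma)$ with the smooth right inverse of $\mathcal T$ so that the equation holds nearby. The correction vanishes at $x_0$, so the strict inequality persists in a neighborhood. At each $x$ the solution set is convex. A partition of unity therefore combines these local solutions into a global one. □

**Proposition 8** (A solution to infinite order)**.** *There is a smooth map*

$$\widehat p=(p_0,\ p_1,\ p_2,\ W+h_3,\ W+h_\infty,\ W),$$

*with $p_1$ valued in $\mathbb R^N$ and $p_2$ in $\mathbb R^{d'}$, such that $\eta\nabla f-\omega(\widehat p)\in\mathcal I^\infty$.*

*Proof.* We build the blocks in order, using the additivity (5).

**Orders one and two.** For a symmetric matrix field $G$, define

$$\mathcal D(G)_i=\sum_jG_{ij}s_j-\frac12\sum_{j,k}\Big(\partial_jG_{ik}-\tfrac12\partial_iG_{jk}\Big)s_js_k .$$

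When $G=G(p)$, the double sum equals $\partial_ip\cdot D^2p[s,s]$. Taylor's formula thus gives, for every smooth $p$,

$$\omega(p)\equiv\mathcal D(G(p))\pmod{\mathcal I^3}. \tag{15}$$

By (6), $\eta\nabla f-\mathcal D(M)\in\mathcal I^2$. Lemma 6 with $j=2$ provides $h=h_{\ell,\Sigma}$ such that $\omega'(W;h)\equiv\eta\nabla f-\mathcal D(M)$ modulo $\mathcal I^3$. Set $G'=DW^TDh+Dh^TDW$. Polarizing (15) gives

$$\mathcal D(M+G')\equiv\eta\nabla f\pmod{\mathcal I^3}.$$

Differentiating $DW^Th=\ell[s]$ gives $DW^TDh=D(\ell[s])-\Sigma[s]\in\mathcal I$, so $G'$ vanishes on $Z$. By (7), there is a smooth $\zeta:X\to[0,1]$, equal to one near $Z$, for which

$$M+\zeta G'-G(p_0)-3G(W)\succ0\quad\text{on }X.$$

Let $p_1$ be an isometric immersion of this metric. The map $(p_0,p_1,W,W,W)$ induces the metric $M+\zeta G'$. By (15), its error in (4) lies in $\mathcal I^3$.

**Order three.** Write this error as $T[s]$ with $T$ cubic, and apply Lemma 7. Set $h_3=h_{\ell,\Sigma}$. Let $c_1,\dots,c_{d'}$ be the columns of the smooth matrix $(Y-Y_\Sigma)^{1/2}$, viewed as quadratic form fields, and set $p_2=(c_1[s],\dots,c_{d'}[s])$. Then

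$$\omega(p_2)\equiv\mathcal Q(Y-Y_\Sigma)[s]\pmod{\mathcal I^4}.$$

By (14), appending $p_2$ and adding $h_3$ to the first copy of $W$ leaves an error in $\mathcal I^4$.

**Higher orders.** We now correct the second copy of $W$. Let $j\ge4$, and suppose $g=h_4+\dots+h_{j-1}\in\mathcal I^3$ leaves an error in $\mathcal I^j$. By Lemma 6, choose $h_j\in\mathcal I^{j-1}$ such that $\omega'(W;h_j)$ equals this error modulo $\mathcal I^{j+1}$. By (10),

$$\omega'(g;h_j)\in\mathcal I^{j+1},\qquad\omega(h_j)\in\mathcal I^{2j-3}\subset\mathcal I^{j+1}.$$

Hence $g+h_j$ leaves an error in $\mathcal I^{j+1}$.

Write $h_j=H_{j-1}[s]$, with $H_{j-1}$ a form field of degree $j-1$. Borel's lemma gives a smooth $H_\infty(x,w)$ with Taylor series $\sum_{j\ge4}H_{j-1}$ at $w=0$. Put $h_\infty(x)=H_\infty(x,s(x))$. Taylor's formula gives $h_\infty-(h_4+\dots+h_j)\in\mathcal I^j$ for every $j$, so the final error lies in $\mathcal I^\infty$. □

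#### A.3.4 Exact corrections

The third copy of $W$ has not yet been changed. We use it to make exact corrections.

Call a smooth function $g$ on $X^\circ$ *flat* if the seminorms

$$\sup_{K\setminus Z}|s|^{-k}|\partial^\gamma g|$$

are finite for all compact $K\subset X$, all $k$, and all $\gamma$. Convergence of flat functions refers to these seminorms. Since $s$ is locally Lipschitz and vanishes on $Z$, a flat function extends by zero to a smooth function on $X$. Every element of $\mathcal I^\infty$ is flat.

Call $g$ *moderate* if, for each $K$ and $\gamma$, some $|s|^k|\partial^\gamma g|$ is bounded on $K\setminus Z$. Differentiation and multiplication by a moderate function act continuously on flat functions. By Lemma 5, so does composition with $m^{\pm1}$.

We first construct a moderate right inverse of $\mathcal J_W$. Fix $x\in X^\circ$ and put $y_\pm=m^{\pm1}(x)$. For $(c,g_+,g_-)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, the polynomial

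$$c\,|y-y_-|^2|y-y_+|^2+|y-y_-|^2\,g_+\cdot(y-y_+)+|y-y_+|^2\,g_-\cdot(y-y_-)$$

has the form $h\cdot V(y)$, with $h$ linear in $(c,g_+,g_-)$ and polynomial in $y_\pm$. The map $(c,g_+,g_-)\mapsto\mathcal J_W(x)h$ is block triangular, with diagonal blocks

$$\kappa(x)|x-y_-|^2|x-y_+|^2,\qquad\kappa(y_+)|y_+-y_-|^2\Lambda^T,\qquad\kappa(y_-)|y_+-y_-|^2I .$$

By Lemma 5 its inverse is moderate. We obtain a moderate matrix field $r$ with $\mathcal J_Wr=I$.

Call $F=W+k$ *admissible* if $k$ is flat and $\|\mathcal J_kr\|<1$ at every point of $X^\circ$. In particular, $W$ is admissible. Call $C\subset X^\circ$ a *cell* if it has compact closure in $X$ and $C\cap m(C)=\emptyset$.

**Lemma 9** (Exact correction on a cell)**.** *Let $F$ be admissible and let $C$ be a cell. Let $e_\epsilon$ be flat vector fields that vanish outside $C$ and tend to zero as $\epsilon\to0$. For small $\epsilon$ there is a flat $h$, vanishing outside $C$, such that $F+h$ is admissible and*

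$$\omega(F+h)=\omega(F)+e_\epsilon .$$

*Proof.* Write $F=W+k$. The field $\mathcal J_kr$ is flat, so $(I+\mathcal J_kr)^{-1}$ is smooth on $X$. Thus $\widetilde r=r(I+\mathcal J_kr)^{-1}$ is a moderate right inverse of $\mathcal J_F$. Set

$$g=\widetilde r\,(0,e_\epsilon,0),\qquad r_0=\widetilde r\,(1,0,0),\qquad h=g+c\,r_0,$$

where

$$c=\frac{-|g|^2}{1+g\cdot r_0+\sqrt{(1+g\cdot r_0)^2-|g|^2|r_0|^2}} .$$

The functions $g\cdot r_0$ and $|g|^2|r_0|^2$ are flat, vanish outside $C$, and tend to zero. For small $\epsilon$, the functions $c$ and $h$ are therefore well defined and have the same three properties. The formula for $c$ solves the quadratic equation $c=-\frac12|h|^2$, so

$$\mathcal J_Fh=\big(-\tfrac12|h|^2,\ e_\epsilon,\ 0\big).$$

If $h(m(x))\ne0$, then $m(x')\in C$ for all $x'$ near $x$, so $h$ vanishes near $x$. Hence $Dh^T(h\circ m)=0$ and $\omega(h)=\frac12\nabla|h|^2$. Equation (8) now gives the required identity.

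Finally, $\mathcal J_hr$ tends to zero uniformly and vanishes outside a fixed compact set. On that set $\|\mathcal J_kr\|$ has a maximum below one. Thus $F+h$ is admissible for small $\epsilon$. □

We will apply Lemma 9 successively along a sequence of cells that is locally finite in $X$. On any compact set, only finitely many corrections are nonzero. The limiting map is therefore admissible, and the changes in $\omega$ add up.

The last ingredient is a variant of the coloring theorems for fixed-point-free homeomorphisms (Aarts et al., 1996; van Mill, 1999). We include a proof because we need to separate two iterates.

**Lemma 10** (Coloring the noncritical points)**.** *The set $X^\circ$ is covered by $5(d+1)$ open subsets $O$ such that $O$, $m(O)$, and $m^2(O)$ are pairwise disjoint.*

*Proof.* Put $S_d=X^\circ$. Given an invariant set $S_k$ of dimension at most $k$, choose a countable base of $S_k$ whose relative boundaries have dimension at most $k-1$. Let $S_{k-1}$ be the union of all forward and backward iterates of these boundaries. It is invariant and has dimension at most $k-1$. Thus $X^\circ$ is the union of $d+1$ invariant sets $S_k\setminus S_{k-1}$, each having a countable base of relatively clopen sets.

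Let $S$ be one of these sets. Since $S$ has no periodic points, it has a countable partition into relatively clopen pieces, each disjoint from its images under $m$ and $m^2$. Process the pieces in order. Give a point $x$ the least color in $\{1,\dots,5\}$ not already assigned to $m^{\pm1}(x)$ or $m^{\pm2}(x)$. By induction, the coloring is locally constant on $S$.

For a nonempty color class $P$, the sets $P$, $m(P)$, and $m^2(P)$ are disjoint and closed in $S$. For $j=0,1,2$, let $O_j$ consist of the points of $X^\circ$ strictly closer to $m^j(P)$ than to the other two. The sets $O_j$ are open and disjoint, and $m^j(P)\subset O_j$. Then

$$O=O_0\cap m^{-1}(O_1)\cap m^{-2}(O_2)$$

contains $P$ and has the required property. □

#### A.3.5 Completing the construction

*Proof of Theorem 4.* Start with the map $\widehat p$ of Proposition 8 and its flat error $e=\eta\nabla f-\omega(\widehat p)$. We first remove this error near $Z$, and then everywhere else.

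**The error near the critical set.** Choose a smooth $\psi\ge0$, vanishing outside $(-1,1)$, with $\sum_{k\in\mathbb Z}\psi(t-k)=1$. The functions

$$\chi_{kl}=\psi(\log_2\Delta-k)\,\psi(2^{3-k}f-l),\qquad k,l\in\mathbb Z,$$

form a partition of unity on $X^\circ$. Let $(\beta_i)$ be a locally finite partition of unity on $X$ with compact supports. By Lemma 5, there are integers $N_i\ge2$ such that

$$|\log_2(\Delta\circ m)-\log_2\Delta|\le N_i-2\quad\text{on }\operatorname{supp}\beta_i\setminus Z .$$

For each $i$, sum the functions $\beta_i\chi_{kl}$ over each residue class of $(k\bmod N_i,\ l\bmod18)$. This gives a partition of unity $(\rho_a)$ on $X^\circ$ that is locally finite in $X$. Each $\rho_a$ is moderate, because at most four $\chi_{kl}$ are nonzero at any point, and $2^{-k}\le2/\Delta$ where $\chi_{kl}\ne0$.

Each set $\{\rho_a\ne0\}$ is a cell. Suppose to the contrary that $\chi_{kl}(x)\ne0$ and $\chi_{k'l'}(m(x))\ne0$, with both index pairs in the same class and $x\in\operatorname{supp}\beta_i$. Then $|k-k'|<N_i$, so $k=k'$. Since $4<2^{3-k}\Delta(x)<16$, we get $2<l-l'<18$, a contradiction.

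Let $\zeta$ be a compactly supported smooth function on $\mathbb R$ that equals one near zero, and put $\zeta_\epsilon=\zeta(|s|^2/\epsilon^2)$. On compact sets, $|\partial^\gamma\zeta_\epsilon|\le C_\gamma|s|^{-|\gamma|}$ uniformly in $\epsilon$. Also, $\zeta_\epsilon$ is supported where $|s|\le C\epsilon$. Hence $\zeta_\epsilon\rho_ae\to0$ as flat functions.

Apply Lemma 9 to the last block of $\widehat p$, successively for each $a$, with the field $\zeta_{\epsilon_a}\rho_ae$ and a sufficiently small $\epsilon_a$. The last block remains admissible, and the error becomes

$$e'=\sum_a(1-\zeta_{\epsilon_a})\rho_a\,e .$$

By local finiteness, $e'$ vanishes in a neighborhood of $Z$.

**The error away from the critical set.** Choose a smooth proper function $\varphi:X\to[0,\infty)$. Consider the cells

$$O\cap\{|\varphi-i|<1\},\qquad i=0,1,2,\dots,$$

with $O$ from Lemma 10, and enumerate them as $C_b$. They form an open cover of $X^\circ$. Both $(C_b)$ and $(m(C_b))$ are locally finite in $X$. Group the cells by the set $O$ and the parity of $i$. There are $10(d+1)$ groups, and the cells in each group are disjoint.

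Since $e'$ vanishes near $Z$, a partition of unity gives $e'=\sum_be_b$, with each $e_b$ compactly supported in $C_b$. Choose $\beta_b\in C_c^\infty(C_b)$ equal to one on the support of $e_b$. Let $\epsilon_b,\delta_b>0$ be constants to be chosen, and put $\nu_b=1/(\epsilon_b\delta_b)$. Define maps into $\mathbb R^{2d}$ by

$$u_b=\epsilon_b\beta_b\,\big(\cos\nu_bx_k,\ \sin\nu_bx_k\big)_{k=1}^d,\qquad v_b=\delta_b\,\big(e_{b,k}\sin\nu_bx_k,\ -e_{b,k}\cos\nu_bx_k\big)_{k=1}^d .$$

Direct computation gives

$$Du_b^Tv_b=-e_b,\qquad|u_b|^2=d\,\epsilon_b^2\beta_b^2,\qquad|v_b|^2=\delta_b^2|e_b|^2 .$$

For each group, let $u$ and $v$ be the sums of its $u_b$ and $v_b$, and append the block $g=u+v\circ m^{-1}$. The derivative $Dg$ is supported in $O\cup m(O)$, while $g\circ m=u\circ m+v$ is supported in $m^{-1}(O)\cup O$. The sets $m^{-1}(O)$, $O$, and $m(O)$ are disjoint, so

$$\omega(g)=\tfrac12\nabla\big(|u|^2+|v|^2\circ m^{-1}\big)-Du^Tv .$$

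Together, the new blocks therefore contribute exactly

$$e'+\sum_b\Big(\tfrac d2\,\epsilon_b^2\,\nabla(\beta_b^2)+\tfrac12\,\delta_b^2\,\nabla\big(|e_b|^2\circ m^{-1}\big)\Big).$$

It remains to cancel the sum. Its two terms with index $b$ are fixed flat fields multiplied by $\epsilon_b^2$ and $\delta_b^2$, supported in the cells $C_b$ and $m(C_b)$. For each $b$ in turn, choose $\epsilon_b$ small enough for Lemma 9 to cancel the first term by correcting the admissible block. Then choose $\delta_b$ small enough to cancel the second in the same way. The resulting map $p$ is smooth and satisfies (4) on all of $X$.

**The number of parameters.** The map $p$ has

$$n=(d+1)+4N+d'+20d(d+1)=\tfrac12\big(45d^2+63d+26\big)\le23(d+1)^2$$

components. Its first block is still $p_0=(\kappa,\kappa x)$, so Lemma 1 provides $U$ and $q$. □

### A.4 THE STEP-SIZE THRESHOLD

**Theorem 11** (The threshold $1/L$ is sharp)**.** *Let $\eta,L>0$ with $\eta L>1$. There are smooth strongly convex functions $R$ and $f$ on $\mathbb R^2$, satisfying (1) and (2), for which $m$ is a contraction and the following holds. For every $n$, no smooth pair $(p,q)$ satisfies (3) on a neighborhood of the minimizer of $f$.*

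*Proof.* Choose $t\in(0,1)$ with $1+t\le\eta L$, and put

$$a_1=1+t,\qquad a_2=\frac{2(1-t)}{2-t}.$$

Then $a_1>a_2>0$. Let $\psi$ be smooth and compactly supported, with $\psi=x_1^2x_2$ near the origin. Define

$$R=\tfrac12|x|^2+\epsilon\psi,\qquad\eta f=a_1R-\tfrac12(a_1-a_2)x_2^2 .$$

For small $\epsilon>0$, both functions are strongly convex and (1) holds. Also $\eta\nabla^2f\preceq a_1M$, which gives (2). As $\epsilon\to0$, $Dm$ converges uniformly to $\operatorname{diag}(-t,\ t/(2-t))$, so $m$ is a contraction for small $\epsilon$. The minimizer of $f$ is the origin, and $s_i=a_ix_i+O(|x|^2)$.

Suppose (3) holds near the origin, and let $E=G(p)-M$. The expansion (15) uses only Taylor's formula, so it remains valid here. We have

$$\eta\nabla f=Ms-\tfrac12\nabla^3R[s,s]+O(|x|^3),\qquad\mathcal D(M)=Ms-\tfrac14\nabla^3R[s,s].$$

Equation (4) therefore gives

$$\mathcal D(E)=-\tfrac14\nabla^3R[s,s]+O(|x|^3).$$

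The linear terms force $E(0)=0$. Put $u=\partial_2E_{11}(0)$ and $v=\partial_1E_{12}(0)$, and use $s$ as local coordinates. The coefficient of $s_1s_2$ in the first component and that of $s_1^2$ in the second give

$$\Big(\frac1{a_2}-\frac12\Big)u+\frac v{a_1}=-\epsilon,\qquad\frac u4+\Big(\frac1{a_1}-\frac12\Big)v=-\frac\epsilon2 .$$

With our choice of $a_1$ and $a_2$, these equations are

$$\frac u{2(1-t)}+\frac v{1+t}=-\epsilon,\qquad\frac{1-t}2\left(\frac u{2(1-t)}+\frac v{1+t}\right)=-\frac\epsilon2 .$$

They imply $\epsilon t=0$, a contradiction. □

The theorem does not say that every problem loses equivalence above $1/L$. A quadratic regularizer keeps it at all step sizes. It shows that $1/L$ cannot be replaced in Theorem 4 by any larger constant, even for regularizers arbitrarily close to the Euclidean one.
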